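# Generic Off-policy Identification without an Identifiable Factor Model: The Exact Threshold for Two Binary Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with multiple actions can be protected against unobserved confounding by a single auxiliary variable. The existing guarantee assumes *equivalence*: the model linking the actions to the confounder must be identifiable before any outcome is used. We determine the cost of removing this assumption in finite decision processes with strictly positive probabilities and a memoryless confounder with $k\ge2$ values. The auxiliary variable has $m$ values and no direct effect on outcomes, but it may depend arbitrarily on the confounder.

Suppose that the reward and next state together take at least $k$ values. For two conditionally independent binary actions, we prove that the policy value is identified at almost every model **if and only if $m\ge 4k-3$**. For a single action, no finite $m$ suffices. More generally, consider $N$ joint actions and a behaviour policy with interactions of limited order, spanning a log-linear space of dimension $D<N$. Identification fails almost everywhere when $m<N(k-1)/(N-D)$. For $k\ge2N^2(N-D)$, this lower bound is sharp except for one undecided value of $m$. Under our sufficient conditions, a root-$n$ estimator exists at almost every model.

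## Keywords

Off-policy Evaluation, Multiple Actions, Unobserved Confounder, Identifiability, Lower Bounds

## 1 Introduction

Off-policy evaluation uses trajectories collected under a behaviour policy to assess a different target policy. It is most useful when trying the target policy would be dangerous. In such applications, the recorded decisions were often based on information that the analyst never sees.

Consider intensive care, where a patient may or may not receive each of two drugs. An unrecorded disease subtype affects both prescriptions and the patient's response. The records do show which team was responsible for the patient. It may be reasonable to assume that the team matters to the response only through the drugs, once the subtype is fixed. However, teams see different mixtures of subtypes, so the team is not an instrument. Teams also have their own prescribing habits, so the drugs are not stable measurements of the subtype.

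The recent paper [1], building on Miao et al. [2], uses one such auxiliary variable for multi-action OPE. Its Assumption 2 has three parts: exclusion, completeness and equivalence. Completeness requires at least as many auxiliary values as confounder values. Equivalence requires the observed actions, states and auxiliary variable to determine their joint law with the confounder, up to relabelling.

Equivalence is a severe restriction when there are few actions. At a given state and auxiliary value, two binary actions provide three free probabilities. A mixture of $k$ product distributions has $3k-1$ parameters, so equivalence already fails for a binary confounder.

We show that equivalence can be replaced by additional auxiliary values and a sufficiently rich outcome, and we determine how many values are needed. Our results concern finite, strictly positive models with a memoryless $k$-valued confounder. The positive results require the reward and next state to take at least $k$ values jointly. Our contributions are as follows.

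- **An exact threshold.** Two conditionally independent binary actions identify the policy value at almost every model exactly when the auxiliary variable has at least $4k-3$ values. The number of actions therefore need not grow with the confounder. One action generically fails, however many auxiliary values there are.
- **A general lower bound.** For any finite action space and any order of interaction in the behaviour policy, we give a threshold below which the policy value is almost never identified. For sufficiently large $k$, a matching upper bound leaves only one auxiliary cardinality undecided.
- **Estimation.** Our sufficient conditions give root-$n$ estimation at almost every model. For two binary actions we also give an explicit spectral method. Its rank conditions can be checked from the observed law and hold generically with $2k^2-k$ auxiliary values.

## 2 Related Work

### 2.1 OPE with unobserved confounders

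Point identification in confounded OPE has been obtained from mediators [3], instruments [4] and pairs of proxies [5]. We use the memoryless confounding condition of [3]. In static problems, the standard proxy methods use two proxies, or one proxy with a known error mechanism [6, 7]; see [8] for a recent comparison. We have one auxiliary variable, and its relation to the confounder is unknown.

### 2.2 Multiple treatments and mixture models

Wang and Blei [9] proposed using dependence among treatments to learn about a confounder. D'Amour [10] showed that this alone does not identify causal effects. Miao et al. [2] obtained identification from an auxiliary variable under equivalence, and [1] carried their approach to OPE. These two papers are the closest to ours. They allow continuous confounders and do not need a rich outcome, so our assumptions and theirs are not nested.

The linear factor condition in [2] needs at least $2q+1$ treatments for $q$ confounders. Saha, Bates and Shah [11] handle categorical confounders without an auxiliary variable, using at least three treatments and a parametric outcome model. They too begin by identifying the treatment mixture, following [12]. In our two-action model that mixture is not identifiable from the actions and auxiliary variable.

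Our starting point is the observation of Henry, Kitamura and Salanié [13] that an excluded covariate leaves a $k(k-1)$-dimensional ambiguity in a $k$-component mixture. We have one such ambiguity per joint action, and we determine when the behaviour model removes all of them. Hui and Walter [14] identify two latent classes from two binary tests, but their test accuracies are constant across populations. Our action probabilities may change freely with the auxiliary value.

The dimension count in Appendix A.2 is in the spirit of the trisecant lemma [15]. The spectral method uses the linearisation idea of FOOBI [16] and simultaneous diagonalisation [17].

## 3 Preliminaries

### 3.1 Data-Generating Process

The state space $\mathcal S$ and reward set $\mathcal R\subset\mathbb R$ are finite, with $|\mathcal R|\ge2$. The action $A_t$ lies in $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_d$, where $2\le|\mathcal A_i|<\infty$. Put $N=|\mathcal A|$.

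The unobserved confounder $U_t$ takes a known number $k\ge2$ of values. The observed auxiliary variable $Z_t$ takes $m$ values. We call $Y_t=(R_t,S_{t+1})$ the *outcome*. It takes $\ell=|\mathcal R||\mathcal S|$ values.

**Assumption 1.** The initial state has law $\nu$. At each step, conditionally on everything generated earlier:

1. *Memoryless confounding:* $(U_t,Z_t)$ is drawn from $p(u,z\mid S_t)$.
2. *Behaviour:* $A_t$ is drawn from $\pi_b(a\mid S_t,U_t,Z_t)$.
3. *Exclusion:* $Y_t$ is drawn from $p(y\mid S_t,A_t,U_t)$.

All these probabilities, including $\nu$, are strictly positive. An intervention replaces only the second mechanism.

### 3.2 Problem Formulation

We observe $n$ independent trajectories of length $T\ge1$, without the $U_t$. Given a target policy $\pi(a\mid s)$, possibly deterministic, we want

$$\eta^\pi=\frac1T\sum_{t=0}^{T-1}\mathbb E^\pi[R_t].$$

Fix a state $s$ and suppress it from the notation. Define

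$$x_{a,u}(z)=p(u,z\mid s)\,\pi_b(a\mid s,u,z).$$

Let $X_a$ be the $k\times m$ matrix with these entries, and let $K_a$ be the $\ell\times k$ matrix $p(y\mid s,a,u)$. The observed matrix $P_a=[p(y,a,z\mid s)]_{y,z}$ and the interventional outcome law $q_a$ are

$$P_a=K_aX_a,\qquad q_a=K_a\sum_{b\in\mathcal A}X_b\mathbf 1. \tag{1}$$

The trajectory law determines, and is determined by, $\nu$ and the matrices $P_a$ at all states. By the Bellman recursion, $\eta^\pi$ is a polynomial in $\nu$ and the vectors $q_a$ at all states.

### 3.3 Challenges of evaluating policy value

Let $\mathcal G$ be the group of tuples $G=(G_a)_{a\in\mathcal A}$ of invertible $k\times k$ matrices with $\mathbf1^\top G_a=\mathbf1^\top$. It has dimension $Nk(k-1)$. The substitution

$$X_a\mapsto G_aX_a,\qquad K_a\mapsto K_aG_a^{-1} \tag{2}$$

preserves every $P_a$ but can change $q_a$. We write $Gx$ for the transformed array. The question is which of these substitutions keep the behaviour policy inside its model.

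## 4 Identification of policy value

### 4.1 The Behaviour Policy Assumption

Fix $1\le j\le d$. Let $L\subseteq\mathbb R^{\mathcal A}$ be spanned by the functions that depend on at most $j$ coordinates of $a$. Put $D=\dim L$ and $e=N-D$.

**Assumption 2.** For all $s,u,z$, the function $\log\pi_b(\cdot\mid s,u,z)$ belongs to $L$.

For $j=1$, this says that the actions are independent given $(S_t,U_t,Z_t)$. For $j=d$ it is no restriction, and this includes the single-action case. Nothing links the behaviour policies at different values of $(s,u,z)$.

A *model* is a choice of all the probabilities in Assumption 1 that satisfies Assumption 2. The value is *identified* at a model if every model with the same trajectory law has the same value. "Almost every" and "generic" refer to Lebesgue measure on $\nu$, $p(u,z\mid s)$, the log-linear coefficients of $\pi_b$, and the outcome kernels.

### 4.2 The identification threshold

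Define

$$\tau=\frac{N(k-1)}{N-D},$$

with $\tau=\infty$ when $j=d$.

**Theorem 4.1.** *Under Assumptions 1–2, the following hold for every horizon and target policy.*

*(i) If $m<\tau$, then $\eta^\pi$ fails to be identified at almost every model.*

*(ii) Let $j<d$ and $\ell\ge k$. Suppose that either*

- *(a) $m\ge2^{j+1}(k-1)+1$, or*
- *(b) $m\ge\tau+1$ and $k\ge2N^2(N-D)$.*

*Then almost every model is determined by its trajectory law, up to relabelling the confounder within each state. In particular, $\eta^\pi$ is identified at almost every model.*

*(iii) Let all $d\ge2$ actions be binary, $j=d-1$, and $m=\tau$. Then $\eta^\pi$ fails to be identified on a nonempty open set of models.*

*Proof.* See Appendices A.1–A.4. ∎

In the setting of (iii), $D=N-1$ and $\tau=2^d(k-1)$, so the three parts cover every $m$.

**Corollary 4.2.** *Under Assumptions 1–2, take $d\ge2$ binary actions, $j=d-1$ and $\ell\ge k$. The value is identified at almost every model if and only if $m\ge2^d(k-1)+1$. For two conditionally independent binary actions, the condition is $m\ge4k-3$.*

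*Remark 1.* Each auxiliary value imposes $k(N-D)$ equations on the $Nk(k-1)$ unknowns in (2), which suggests $\tau$. The count alone proves neither direction. Part (i) must show that the remaining freedom changes the value of the given policy. Part (ii) must exclude all other solutions, including distant ones. Part (iii) shows that distant solutions do occur when the counts are equal.

*Remark 2.* Completeness means that every $X_a$ has rank $k$, which is generic when $m\ge k$. Thus for $k\le m<\tau$, exclusion and completeness hold at almost every model, yet the value is not identified. Equivalence cannot simply be deleted from [1].

*Remark 3.* Some outcome richness is necessary. Take $T=1$ and $k>N\ell$, and fix $s,z$. Each class $u$ contributes to the observed law through the $N\ell$ quantities $\pi_b(a\mid s,u,z)K_a(y,u)$. It contributes to the value through its mean reward under $\pi$. As a function of the class parameters, this mean is not in the span of those quantities, because it varies with $K$ at a rate that does not depend on $\pi_b$. For $k>N\ell$ generic classes, some perturbation of the masses $p(u,z\mid s)$ therefore preserves the law and changes the value, whatever $m$ is.

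*Remark 4.* Submodels in which $Z_t$ is independent of $U_t$, or affects only one action, have measure zero. Parts (i) and (ii) do not decide them.

## 5 Estimation

Under the conditions of Theorem 4.1(ii), the value can be estimated at the parametric rate.

**Theorem 5.1.** *Under the conditions of Theorem 4.1(ii), there is an estimator $\hat\eta_n$ such that, at almost every model, $\sqrt n(\hat\eta_n-\eta^\pi)$ converges in law to a centred normal distribution.*

The proof shows that the value is a rational function of the observed probabilities, but it does not give an efficient way to find that function. With more auxiliary values, linear algebra suffices.

Take two conditionally independent binary actions and fix a state. Suppose each $P_a$ has rank $k$. Choose any factorisation $P_a=E_aV_a$ in which $V_a$ has $k$ rows, and let $V_a(z)$ denote its columns. Let $\mathcal N$ be the space of pairs $(C,C')$ of $k\times k$ matrices satisfying

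$$V_{00}(z)^\top C\,V_{11}(z)=V_{01}(z)^\top C'\,V_{10}(z)\quad\text{for all }z. \tag{3}$$

The method has three steps.

1. Draw independent Gaussian elements $(C_1,C_1')$ and $(C_2,C_2')$ of $\mathcal N$.
2. Diagonalise $C_2^{-\top}C_1^\top$, $C_2^{-1}C_1$, $(C_2')^{-\top}(C_1')^\top$ and $(C_2')^{-1}C_1'$. Order the eigenvectors by eigenvalue to obtain $M_{00},M_{11},M_{01},M_{10}$, respectively.
3. Scale the columns of $E_aM_a$ to sum to one, giving $K_a$. Solve $P_a=K_aX_a$ for $X_a$ and compute $q_a$ from (1).

**Theorem 5.2.** *Under Assumption 1 with two conditionally independent binary actions, suppose that at every state each $P_a$ has rank $k$ and $\dim\mathcal N=k$. Applied to the observed law, the method recovers all $q_a$, and hence $\eta^\pi$, with probability one. These rank conditions hold at almost every model if $\ell\ge k$ and $m\ge2k^2-k$.*

*Proof of Theorems 5.1 and 5.2.* See Appendix A.5. ∎

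## 6 Examples

The table evaluates Theorem 4.1 for several designs with $\ell\ge k$. "Large $k$" means $k\ge2N^2(N-D)$.

| Actions | $N$ | $D$ | Lower bound $\tau$ on $m$ | Generic identification |
|---|---|---|---|---|
| One action | any | $N$ | $\infty$ | never |
| Two binary, independent | 4 | 3 | $4(k-1)$ | iff $m\ge\tau+1$ |
| Three binary, pairwise interactions | 8 | 7 | $8(k-1)$ | iff $m\ge\tau+1$ |
| Three binary, independent | 8 | 4 | $2(k-1)$ | if $m\ge\tau+1$, large $k$ |
| Six binary, independent | 64 | 7 | $64(k-1)/57$ | if $m\ge\tau+1$, large $k$ |

Completeness already requires $m\ge k$. With six independent binary actions and large $k$, removing equivalence therefore costs about 12% more auxiliary values. For any $d\ge2$ conditionally independent actions and every $k$, part (ii)(a) shows that $4k-3$ values generically suffice.

## 7 Conclusion

For finite memoryless confounders and rich outcomes, generic identification in multi-action OPE does not require an identifiable factor model. Two conditionally independent binary actions suffice, and they need exactly $4k-3$ auxiliary values.

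When $N-D>1$, we have not decided the case $m=\lceil\tau\rceil$, and we have proved the matching upper bound only for large $k$. The root-$n$ guarantee is pointwise. Uniform error bounds, and the exact outcome cardinality needed, remain open.

## References

[1] Anonymous. Off-policy Evaluation for Multiple Actions in the Presence of Unobserved Confounders. Manuscript.

[2] W. Miao, W. Hu, E. L. Ogburn, X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA*, 2023.

[3] C. Shi, J. Zhu, Y. Shen, S. Luo, H. Zhu, R. Song. Off-policy confidence interval estimation with confounded Markov decision process. arXiv:2202.10589.

[4] Y. Xu, J. Zhu, C. Shi, S. Luo, R. Song. An instrumental variable approach to confounded off-policy evaluation. *ICML*, 2023.

[5] A. Bennett, N. Kallus. Proximal reinforcement learning. *Operations Research*, 2024.

[6] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

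[7] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[8] H. Guo, E. L. Ogburn, I. Shpitser. Comparing two proxy methods for causal identification. arXiv:2512.00175.

[9] Y. Wang, D. Blei. The blessings of multiple causes. *JASA*, 2019.

[10] A. D'Amour. On multi-cause causal inference with unobserved confounding. *AISTATS*, 2019.

[11] A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

[12] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[13] M. Henry, Y. Kitamura, B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 2014.

[14] S. Hui, S. Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.

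[15] L. Chiantini, C. Ciliberto. Weakly defective varieties. *Transactions of the AMS*, 2002.

[16] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Transactions on Signal Processing*, 2007.

[17] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 1993.

[18] A. Borel. *Linear Algebraic Groups*, second edition. Springer, 1991.

# A Appendix

## A.1 The geometry of the behaviour model

We work at one state. Products and quotients of vectors in $\mathbb C^{\mathcal A}$ are taken coordinatewise.

Let the rows of the $e\times N$ matrix $B$ be a basis of the lattice $L^\perp\cap\mathbb Z^{\mathcal A}$. Since $L$ is spanned by integer vectors, $L=\ker B$. Define

$$\mathbb T=\exp(L\otimes\mathbb C)=\Big\{\xi\in(\mathbb C^*)^{\mathcal A}:\prod_a\xi_a^{B_{ia}}=1\text{ for all }i\Big\}.$$

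This is an irreducible algebraic group of dimension $D$ that contains the nonzero constant vectors. Its positive points form $\mathbb T_+=\exp L$.

Assumption 2 says that $x_u(z)=(x_{a,u}(z))_a$ lies in $\mathbb T_+$. We let $x$ range over all of $\mathbb T_+^{km}$ and divide by its total $|x|$ to obtain probabilities. A proper Zariski-closed subset of $\mathbb T^{km}$ meets $\mathbb T_+^{km}$ in a null set, since a nonzero polynomial composed with $\exp$ is a nonzero entire function.

Because $L$ separates the points of $\mathcal A$, the coordinates $\xi_a$ are distinct characters of $\mathbb T$. They are therefore linearly independent functions, and $\mathbb T_+$ spans $\mathbb R^{\mathcal A}$.

In the rest of A.1 and in A.2, assume $j<d$ and use the Zariski topology. We use the standard facts on constructible sets and fibre dimensions [18, AG.10].

A *cube* is a subset of $\mathcal A$ obtained by allowing two values in each of $j+1$ coordinates and fixing the others. Its vertices split into even and odd ones. The alternating sum over a cube vanishes on $L$. Hence every $\xi\in\mathbb T$ satisfies, on each cube,

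$$\prod_{a\text{ even}}\xi_a=\prod_{a\text{ odd}}\xi_a. \tag{4}$$

For $F\subseteq\mathcal A$, let $\rho(F)$ be the rank of the columns of $B$ indexed by $F$.

**Lemma A.1.** *Let $\emptyset\ne F\ne\mathcal A$. Then (a) $1_FL\not\subseteq L$, and (b) $N\rho(F)\ge e|F|+1$.*

*Proof.* (a) Choose $a\in F$ and $a'\notin F$ that differ in one coordinate, and a cube containing both. Let $h\in L$ be the indicator of agreement with $a$ in the other $j$ directions of the cube. On the cube, $1_Fh$ is the indicator of $a$. Its alternating sum is nonzero, so $1_Fh\notin L$.

(b) We use a standard submodularity argument. The integer-valued function $f(F)=N\rho(F)-e|F|$ is submodular, so its minimisers are closed under unions and intersections. It is invariant under permutations of the levels of each action, and these act transitively on $\mathcal A$. The translates of a nonempty minimiser cover $\mathcal A$. Since $f(\emptyset)=f(\mathcal A)=0$, the minimum is zero.

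Suppose a proper nonempty $F$ has $f(F)=0$, and choose it minimal. Its distinct translates then partition $\mathcal A$, and their ranks sum to $e$. Thus the column spans of $F$ and $F^c$ meet only in zero. For $h\in L$, the identity $B(1_Fh)=-B(1_{F^c}h)$ now gives $1_Fh\in L$, contradicting (a). ∎

For $c=(c_1,\dots,c_k)$ with $c_u\in\mathbb C^{\mathcal A}$, put

$$W_c=\Big\{\xi\in\mathbb T^k:\ y:=\sum_uc_u\xi_u\in\mathbb T\Big\}.$$

Call $c$ *trivial* if one $c_u$ lies in $\mathbb T$ and the others are zero.

**Lemma A.2.** *If $c$ is nontrivial, then $\dim W_c\le Dk-1$.*

*Proof.* Suppose $W_c$ is dense. Then for each $a$ some $c_{a,u}$ is nonzero, and $y$ satisfies (4) for every $\xi\in\mathbb T^k$.

Fix $\xi$ and replace $\xi_u$ by $w_u\xi_u$ for scalars $w_u$. Equation (4) becomes an equality of products of nonzero linear forms in $w$. By unique factorisation, each form $\sum_uc_{a,u}\xi_{a,u}w_u$ is proportional to the form of some $a'\ne a$.

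If $c_{a,u}c_{a,v}\ne0$ with $u\ne v$, this forces

$$\frac{\xi_{a,u}\,\xi_{a',v}}{\xi_{a',u}\,\xi_{a,v}}$$

to equal a constant determined by $c$ and $a'$. Each such ratio is nonconstant on the irreducible variety $\mathbb T^k$, so finitely many of these level sets cannot cover it. Hence each $a$ has exactly one index $u(a)$ with $\gamma_a:=c_{a,u(a)}\ne0$.

Now $y_a=\gamma_a\xi_{a,u(a)}$ never vanishes, so by density $y\in\mathbb T$ for all $\xi$. Taking all $\xi_u=\mathbf1$ gives $\gamma\in\mathbb T$. Taking $\xi_u=\exp h$ and the others equal to $\mathbf1$ gives $1_{\{a:u(a)=u\}}h\in L$ for all $h\in L$. By Lemma A.1(a), $u(a)$ is constant. Thus $c$ is trivial. ∎

**Lemma A.3.** *Let $F$ be the set of $a$ such that $c_{a,u}\ne0$ for at least $2N$ indices $u$. Then $\dim W_c\le Dk-\rho(F)$.*

*Proof.* Let $\Sigma$ consist of the $\xi\in\mathbb T^k$ for which some $\lambda\in\mathbb C^{\mathcal A}$ with $\lambda|_F\ne0$ satisfies

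$$\sum_a\lambda_ac_{a,u}\xi_{a,u}=0\quad\text{for all }u. \tag{5}$$

For a fixed such $\lambda$, at least $2N$ of these equations are nontrivial, and they involve different factors $\xi_u$. Their solution set has codimension at least $2N$. Since $\lambda$ has $N$ coordinates, $\dim\Sigma\le Dk-N\le Dk-\rho(F)$.

At $\xi\in W_c\setminus\Sigma$, the equations defining $W_c$ have logarithmic derivative

$$(h_u)_u\in(L\otimes\mathbb C)^k\ \longmapsto\ B\Big(y^{-1}\sum_uc_u\xi_uh_u\Big).$$

Suppose $\mu\in\mathbb C^e$ annihilates its image. Taking one $h_u=\mathbf1$ and the others zero shows that $\lambda=(B^\top\mu)/y$ satisfies (5). Hence $B^\top\mu$ vanishes on $F$. Such $\mu$ form a space of dimension $e-\rho(F)$, so the derivative has rank at least $\rho(F)$. This bounds the local dimension of $W_c$ at $\xi$ as required. ∎

## A.2 Proof of Theorem 4.1(ii)

Call $x\in\mathbb T^{km}$ *rigid* if every complex $G\in\mathcal G$ with $Gx\in\mathbb T^{km}$ has all $G_a$ equal to one permutation matrix. We show that the rigid arrays contain a dense open set.

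In Steps 1–2, assume $m\ge\tau+1$, which is equivalent to

$$me\ge Nk-D. \tag{6}$$

Assume also that $e=1$ or $k\ge2N^2e$.

**Step 1. There are finitely many candidate classes.** Write $x(z)=(x_u(z))_u\in\mathbb T^k$ and define

$$\operatorname{Sol}(x)=\{c:\ x(z)\in W_c\text{ for all }z\}.$$

The group $\mathbb T$ acts on this set by multiplying all $c_u$ simultaneously. The action is free, since for each $a$ some $c_{a,u}$ is nonzero. We claim that there are finitely many orbits for all $x$ in a dense open set $O$.

Consider the pairs $(x,c)$ with $c\in\operatorname{Sol}(x)$ nontrivial and with a prescribed support $I\subseteq\mathcal A\times\{1,\dots,k\}$. The support determines the set $F$ of Lemma A.3. By Lemmas A.2 and A.3, these pairs form a constructible set of dimension at most

$$|I|+m(Dk-\kappa),\qquad\kappa=\max\{1,\rho(F)\}.$$

We check that $|I|-m\kappa\le D$ in every case.

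- If $e=1$ or $F=\mathcal A$, then $\kappa=e$ and $|I|\le Nk$. Apply (6).
- If $e>1$ and $F=\emptyset$, then $|I|\le2N^2\le k\le m$.
- Otherwise $|I|\le k|F|+2N^2$. By (6) and Lemma A.1(b),
$$m\rho(F)\ge\frac{kN\rho(F)}e-D\ge k|F|+\frac ke-D\ge|I|-D.$$

Thus all pairs with nontrivial $c$ form a set of dimension at most $Dkm+D$. Over a dense open set $O$ of arrays $x$, the fibres have dimension at most $D$. A constructible set of dimension at most $D$ contains only finitely many disjoint orbits of dimension $D$. The trivial $c$ add $k$ orbits. This proves the claim.

**Step 2. The column sums exclude the remaining candidates.** Fix $x\in O$. For $\zeta\in\mathbb T^k$, define $(\zeta x)_u(z)=\zeta_ux_u(z)$ and write $\zeta_a=(\zeta_{a,u})_u$.

Suppose $G\in\mathcal G$ and $G(\zeta x)\in\mathbb T^{km}$. Put $C_a=G_a\operatorname{diag}(\zeta_a)$. For each $v$, the array $((C_a)_{vu})_{a,u}$ belongs to $\operatorname{Sol}(x)$. By Step 1,

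$$C_a=\operatorname{diag}(\sigma_a)\,C_a^0,$$

where $\sigma\in\mathbb T^k$ and $C^0$ belongs to a finite list of tuples of invertible matrices. The list depends only on $x$.

The condition $\mathbf1^\top G_a=\mathbf1^\top$ becomes

$$\sigma_a=H_a\zeta_a,\qquad H_a=(C_a^0)^{-\top}.$$

Hence $\zeta\in W_{H^{(v)}}$ for every $v$, where $H^{(v)}=((H_a)_{vu})_{a,u}$.

If all $H^{(v)}$ are trivial, then each $H_a$ is a diagonal matrix times one common permutation matrix $\Pi$. The same follows for $C_a^0$, $C_a$ and $G_a$. The column sums then force $G_a=\Pi$.

So if $\zeta x$ is not rigid, then $\zeta$ lies in one of finitely many sets $W_c$ with $c$ nontrivial. By Lemma A.2, such $\zeta$ are not dense in $\mathbb T^k$.

The nonrigid arrays form a constructible set. If it were dense, it would contain an open neighbourhood of some $x\in O$. Then $\zeta x$ would be nonrigid for a nonempty open set of $\zeta$, a contradiction. This proves generic rigidity under (b), and also whenever $e=1$ and $m\ge\tau+1$.

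**Step 3. Condition (a).** The restriction of $L$ to a cube is the space of order-$j$ functions of $j+1$ binary actions. For that model, $e=1$ and $\tau=2^{j+1}(k-1)$. Restriction maps $\mathbb T$ onto the corresponding group for the cube.

By Step 2, for $x$ in a dense open set, the restriction of $x$ to every cube is rigid. Thus $G_a$ is a constant permutation matrix on each cube. Any two actions that differ in one coordinate lie in a common cube, so the permutation is constant on $\mathcal A$.

**Step 4. From rigidity to identification.** Both (a) and (b) imply $m\ge k$, and $\ell\ge k$ by assumption. Generically, therefore, $x$ is rigid and all $K_a$ and $X_a$ have rank $k$.

Let $(x',K')$ give the same observed law, scaled so that $|x'|=|x|$. Then $K_a'X_a'=K_aX_a$ are two rank factorisations of one matrix. Hence $X_a'=G_aX_a$ and $K_a=K_a'G_a$ for invertible $G_a$. Taking column sums in the second identity gives $G\in\mathcal G$.

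By rigidity, $G$ is a common permutation, which leaves every $q_a$ unchanged. Applying this at each state completes the proof. ∎

## A.3 Proof of Theorem 4.1(i)

From here on the topology is Euclidean. The set of models at which the value is identified is semialgebraic, hence measurable. Fix a state $s$ and an action $a^*$ with $\pi(a^*\mid s)>0$.

**Lemma A.4.** *Fix $\nu$ and the arrays $x$ at all states. Let $v_a\in\mathbb R^k$ satisfy $\mathbf1^\top v_a=0$ for all $a$, and $v_{a^*}\ne0$. Let $\eta(\delta)$ be the value obtained by replacing $q_a$ with $q_a+\delta K_av_a$ at state $s$. For some positive outcome kernels, $\eta(\delta)$ is affine and nonconstant. For almost all outcome kernels, $\eta'(0)\ne0$.*

*Proof.* At every state, make the next state uniform and independent of the reward, action and confounder. Since $\mathbf1^\top v_a=0$, the perturbation leaves the state transitions unchanged. Therefore

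$$\eta(\delta)-\eta(0)=\delta\,\omega\sum_a\pi(a\mid s)\,\bar r_a^\top v_a.$$

Here $\omega>0$ is the average probability of visiting $s$, and $\bar r_a(u)$ is the mean reward given $(s,a,u)$. These means range over an open box, so the sum can be made nonzero.

For general kernels, $\eta'(0)$ is a polynomial in their entries. We have just shown that it is not identically zero. ∎

By Fubini's theorem, it suffices to do the following for almost every $x$. For every $K$, we find a smooth curve through $(x,K)$ that preserves all $P_a$ and has $\dot q_a=K_av_a$. The vectors $v_a$ must be as in Lemma A.4 and must not depend on $K$.

**Case 1: $m<k$.** Choose $w\ne0$, depending only on $X_{a^*}$, with $w^\top X_{a^*}=0$. Put $p=\sum_bX_b\mathbf1$. With $X_{a^*}$ fixed, the entries $p_u$ are nonconstant analytic functions of disjoint sets of parameters, namely the ratios $x_u(z)/x_{a^*,u}(z)$. Hence $w^\top p\ne0$ almost everywhere.

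Choose $v\ne0$ with $\mathbf1^\top v=0$, and replace $K_{a^*}$ by $K_{a^*}(I+\delta vw^\top)$. This is a positive stochastic matrix for small $\delta$. It preserves $P_{a^*}$ and gives $v_{a^*}=(w^\top p)v/|x|\ne0$, with all other $v_a=0$.

**Case 2: $k\le m<\tau$.** Define the real vector space

$$\Lambda(x)=\Big\{(\Gamma_a)_a:\ \mathbf1^\top\Gamma_a=0\text{ for all }a,\quad B\frac{(\Gamma x)_u(z)}{x_u(z)}=0\text{ for all }u,z\Big\}. \tag{7}$$

Its dimension is at least $Nk(k-1)-ekm>0$. Let $O_+$ be the open set of full measure on which this dimension is minimal.

We first show that each $\Gamma\in\Lambda(x)$, for $x\in O_+$, is tangent to a curve of observationally equivalent models. Consider

$$\Phi:\mathbb T_+^{km}\times\mathcal G\to\mathbb R^{Nkm},\qquad\Phi(x,C)=(C_aX_a)_a.$$

The rank of its derivative does not depend on $C$. Its kernel at $(x,I)$ is $\{(\Gamma x,-\Gamma):\Gamma\in\Lambda(x)\}$. So $\Phi$ has constant rank near $(x,I)$, and each kernel vector is tangent to a curve $(x(\delta),C(\delta))$ in the fibre.

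Set $K_a(\delta)=K_aC_a(\delta)$. For small $\delta$ this gives valid models with the same $|x|$ and the same $P_a$. Differentiating (1) gives $\dot q_a=K_av_a$, where

$$v_a=\frac1{|x|}\sum_b(\Gamma_b-\Gamma_a)X_b\mathbf1,\qquad\mathbf1^\top v_a=0.$$

It remains to find $\Gamma$ with $v_{a^*}\ne0$. On $O_+$, the condition that $v_{a^*}$ vanishes on $\Lambda(x)$ is the vanishing of certain minors that are rational in $x$. It therefore holds either on a null set or on all of $O_+$. Suppose the latter. By permuting action levels, every $v_a$ vanishes on $\Lambda(x)$ for every $x\in O_+$.

Multiplying each $x(z)$ by a positive scalar $w_z$ leaves $\Lambda(x)$ unchanged. Thus $\sum_b(\Gamma_b-\Gamma_a)X_bw=0$ for all positive $w$, and so

$$\Gamma_a\sum_bX_b=\sum_b\Gamma_bX_b\quad\text{for every }a.$$

Since $m\ge k$, the matrix $\sum_bX_b$ generically has rank $k$. Hence every element of $\Lambda(x)$ has all $\Gamma_a$ equal to a single matrix $\Gamma^0$.

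If $e=0$, this contradicts (7), which then imposes only the column sums. If $e>0$, take a row $\lambda$ of $B$. It is orthogonal to $\mathbf1$, so (7) gives, for every $i$ and $z$,

$$\sum_{u\ne i}\Gamma^0_{iu}\,g_u(z)=0,\qquad g_u(z)=\sum_a\lambda_a\frac{x_{a,u}(z)}{x_{a,i}(z)}.$$

The numbers $g_u(z)$, $u\ne i$, are generically nonzero and can be rescaled independently by rescaling $x_u(z)$. Their matrix therefore generically has rank $k-1$. Thus $\Gamma^0$ is diagonal, and its zero column sums force $\Gamma^0=0$. This contradicts $\dim\Lambda(x)>0$. ∎

## A.4 Proof of Theorem 4.1(iii)

Here $\mathcal A$ is a single cube, $N\ge4$ and $m=N(k-1)$. Let $\epsilon_a=1$ for even $a$ and $\epsilon_a=-1$ for odd $a$. On tuples with zero column sums, (7) is the square system

$$\sum_a\epsilon_a\sum_u(\Gamma_a)_{iu}\frac{x_{a,u}(z)}{x_{a,i}(z)}=0\quad\text{for all }i,z. \tag{8}$$

Call $x\in\mathbb T_+^{km}$ *balanced* if

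$$\prod_{a\text{ even}}x_{a,1}(z)=\prod_{a\text{ even}}x_{a,2}(z)\quad\text{for all }z.$$

In logarithmic coordinates, the balanced arrays form a linear space. We first show by induction on $k$ that some balanced array has $\Lambda(x)=0$. By analyticity, almost every balanced array then does.

**Step 1. Two classes.** The ratios $r(z)=x_2(z)/x_1(z)$ range over the group $\mathbb T_0$ of positive vectors whose even and odd products both equal one. On $\mathbb T_0$, the $N+1$ functions $1,r_a$ are distinct characters, and so are $1,1/r_a$. At $N$ generic points, any $N$ functions from either list have a nonsingular evaluation matrix. Hence there are unique relations

$$1+\sum_a\gamma_ar_a(z)=0,\qquad1+\sum_a\gamma_a'/r_a(z)=0\qquad(z=1,\dots,N),$$

and all their coefficients are nonzero.

Put $\sigma_i=\sum_a\epsilon_a(\Gamma_a)_{ii}$. System (8) gives $\epsilon_a(\Gamma_a)_{12}=\sigma_1\gamma_a$ and $\epsilon_a(\Gamma_a)_{21}=\sigma_2\gamma'_a$. The column sums give

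$$\sigma_2=-\sigma_1\sum_a\gamma_a,\qquad\sigma_1=-\sigma_2\sum_a\gamma_a'.$$

Thus $\Gamma=0$ unless $(\sum_a\gamma_a)(\sum_a\gamma_a')=1$.

Multiply every $r(z)$ by $\exp(\delta h)\in\mathbb T_0$, where $h$ has distinct coordinates. The product becomes

$$\Big(\sum_a\gamma_a\exp(-\delta h_a)\Big)\Big(\sum_a\gamma_a'\exp(\delta h_a)\Big),$$

which is unbounded as $\delta\to\infty$. So it differs from one for some $\delta$.

**Step 2. Adding a class.** Let $k\ge3$. Take a generic balanced array with $k-1$ classes and $N(k-2)$ auxiliary values, which we call old. It has $\Lambda=0$ by induction. Also, any $k-1$ columns of each $X_a$ are independent, since balance places no restriction on a single $X_a$.

Choose distinct old values $z_b$, $b\in\mathcal A$. Add $N$ new values $z_b'$, with $x_u(z_b')=x_u(z_b)$ for $u<k$. Choose generic $\xi(z)\in\mathbb T_+$. Set $x_k(z)=\xi(z)$ at new values and $x_k(z)=\delta\xi(z)$ at old values. The resulting array is balanced.

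Multiply the equations of (8) that have $i=k$ and $z$ old by $\delta$. The system then extends continuously to $\delta=0$. It suffices to show that it is nonsingular there.

For $i<k$, subtract the equation at $z_b$ from the equation at $z_b'$:

$$\sum_a\epsilon_a(\Gamma_a)_{ik}\frac{\xi_a(z_b')}{x_{a,i}(z_b)}=0\quad\text{for all }b.$$

Since $\mathbb T_+$ spans $\mathbb R^{\mathcal A}$, this system is generically nonsingular. Hence $(\Gamma_a)_{ik}=0$ for $i<k$, and the column sums give $(\Gamma_a)_{kk}=0$.

The equations with $i=k$ now read

$$\sum_a\sum_{u<k}\epsilon_a(\Gamma_a)_{ku}\frac{x_{a,u}(z)}{\xi_a(z)}=0\quad\text{for all }z.$$

Their determinant is multilinear in the vectors $1/\xi(z)\in\mathbb T_+$. To show that it is generically nonzero, we may therefore replace these vectors by arbitrary ones.

Partition the old values into $N$ groups of size $k-2$, indexed by $a$, with $z_a$ outside group $a$. Add $z_a'$ to group $a$, and use the $a$-th coordinate vector throughout that group. The matrix becomes block diagonal. Up to sign, block $a$ consists of $k-1$ distinct old columns of $X_a$, so it is nonsingular.

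Thus $(\Gamma_a)_{ku}=0$. The remaining blocks have zero column sums and solve the old system, so they vanish. This completes the induction.

**Step 3. A second solution that survives perturbation.** Let $\Pi$ exchange classes 1 and 2. Define $G_a^0=I$ for even $a$ and $G_a^0=\Pi$ for odd $a$. By (4), $G^0$ is an involution of the balanced arrays. We may therefore choose a generic balanced $x$ with $\Lambda(G^0x)=0$.

Applying (2) with $G^0$ changes $q_a$ by $K_av_a$, where

$$v_a=\frac1{|x|}(\Pi-I)\sum_{b:\ \epsilon_b\ne\epsilon_a}X_b\mathbf1.$$

These vectors have zero sum and are generically nonzero. Indeed, they are nonzero when $x_1(z)=\mathbf1$ and $x_2(z)\in\mathbb T_0$ is nonconstant on each parity class, by the strict inequality of arithmetic and geometric means. By Lemma A.4, there are outcome kernels for which the two models have different values.

The condition $Gx'\in\mathbb T_+^{km}$ consists locally of $km=\dim\mathcal G$ equations. Their derivative in $G$ at $(G^0,x)$ is nonsingular, because $\Lambda(G^0x)=0$. The implicit function theorem gives a continuous solution $G(x')$ for all $x'$ near $x$, whether balanced or not.

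Applying (2) with $G(x')$ assigns to every nearby model another model with the same trajectory law. By continuity, its probabilities remain positive and its value remains different. ∎

## A.5 Proofs for Section 5

*Proof of Theorem 5.1.* We use the following fact [18, AG.18.2]. In characteristic zero, a regular function that is constant on the fibres of a dominant morphism of irreducible varieties is the pullback of a rational function on the target.

Step 4 of A.2 holds over $\mathbb C$ on a dense Zariski-open set of parameters with $|x|\ne0$. On this set, each entry of $q_a$ is constant on the fibres of $(x,K)\mapsto(P_a)_a$. It is therefore a rational function of $(P_a)_a$.

Consequently $\eta^\pi=\Psi(\nu,P)$ for a fixed rational function $\Psi$ whose denominator is nonzero at almost every model. Let $\hat\eta_n$ be the real part of $\Psi$ at the empirical frequencies of the first transitions, and zero when this is undefined. The central limit theorem and the delta method give the result. ∎

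*Proof of Theorem 5.2.* Since $P_a$ has rank $k$, we have $V_a=Q_aX_a$ and $K_a=E_aQ_a$ for invertible $Q_a$. Conditional independence gives $x_{00,u}x_{11,u}=x_{01,u}x_{10,u}$. Hence $\mathcal N$ contains

$$\big(Q_{00}^{-\top}\Delta Q_{11}^{-1},\ Q_{01}^{-\top}\Delta Q_{10}^{-1}\big)$$

for every diagonal $\Delta$. If $\dim\mathcal N=k$, these are all its elements.

For two Gaussian elements, $\Delta_2$ is almost surely invertible and $\Delta_2^{-1}\Delta_1$ has distinct entries. The four matrices in step 2 equal $Q_a\Delta_2^{-1}\Delta_1Q_a^{-1}$. Thus $M_a$ equals $Q_a$ up to column scaling and a permutation that is the same for all $a$. The column sums of $K_a$ fix the scaling. Step 3 therefore recovers $K_a$ and $X_a$ up to a common relabelling, and hence recovers $q_a$.

For genericity, write $x_{a,u}=w_u\alpha_u^{a_1}\beta_u^{a_2}$. After the invertible changes of basis $Q_a$, the coefficients of (3) are, up to sign,

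$$w_uw_v\alpha_v\beta_v\qquad\text{and}\qquad w_uw_v\alpha_v\beta_u\qquad(1\le u,v\le k).$$

These $2k^2$ monomials are distinct, except for the $k$ coincidences at $u=v$. Their evaluations at $m\ge2k^2-k$ generic points therefore have rank $2k^2-k$, which gives $\dim\mathcal N=k$. Finally, each $P_a$ generically has rank $k$ because $\ell,m\ge k$. ∎
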